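# Global Dynamics of Pulse-Coupled Oscillators Interacting on Strongly Connected Graphs with Generic Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pulse-coupled oscillators (PCOs) with the optimal advance-delay phase response curve are well understood near synchrony, but their behavior from arbitrary initial phases is known mainly on special graphs. We consider any strongly connected graph and any natural frequencies, with a separate weight in $(0,1)$ on each directed edge. For almost every choice of weights, every solution synchronizes, converges to a stable periodic schedule in which no two oscillators fire together, or leaves some oscillator silent for arbitrarily long times. An explicit bound on the incoming weights excludes the third alternative, and finitely many periodic solutions then attract all solutions. For identical oscillators on a connected bidirectional graph, and for almost all weights without that bound, global synchronization holds if and only if there is no nonsynchronous locked pattern. In that setting, synchronization from almost every initial condition implies synchronization from all of them. Exactly equal weights are not covered.

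## 1 Introduction

Pulse-coupled oscillators describe cardiac pacemaker cells and flashing fireflies [1,2], and they provide clock synchronization protocols for wireless networks [3]. Initial phases can rarely be chosen in these systems, so one needs to know what the network does from an arbitrary state.

Peskin [1] conjectured that his model synchronizes from all initial conditions. Mirollo and Strogatz [2] proved synchronization from almost all initial conditions for identical all-to-all coupled oscillators. For the optimal phase response curve (PRC) of [4], identical oscillators that start in an open half circle synchronize under minimal connectivity [5,6]. Núñez, Wang and Doyle [7] gave the critical coupling for global synchronization on cycles. Below it they found periodic solutions resembling time-division-multiple-access (TDMA) schedules, which they related to the dichotomy between synchrony and clustering in all-to-all networks [8]. They proposed general graphs as the next problem. Further global results give sufficient conditions at strong coupling [5], treat chains and directed trees [9], or use other coupling rules [10,11]. To our knowledge, the possible long-term behaviors on a general graph have not been determined.

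In this work we show that, for almost all edge weights, the dichotomy seen in [7] holds on every strongly connected graph for all solutions whose firing intervals are bounded. The natural frequencies may be identical or not. For identical oscillators on bidirectional graphs we also handle oscillators that stop firing. This yields, for almost all weights, a necessary and sufficient condition for global synchronization. It also shows that the properties sought in [1] and [2] are then equivalent.

Convergence to periodic firing has been studied in integrate-and-fire networks [12,13,14], and generic periodicity is known for several families of piecewise contractions [15,16,17,18]. From [15,16,17] we borrow the strategy of combining a subexponential count of itineraries with a measure estimate in parameter space. Neither ingredient is automatic here. Piecewise affine contractions can have positive entropy [19], and we vary only the weights, leaving the PRC, its switching phase and the frequencies fixed. The main new step is a rigidity property, Lemma 2: a difference of firing times can be independent of the weights only in synchrony. Both ingredients follow from it.

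Section 2 collects preliminaries and Section 3 describes the model. Section 4 contains the main results, Section 5 gives examples, and Section 6 concludes. Technical proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Basic Notation and Definitions

The all-ones vector is $\mathbf 1$. For $y\in\mathbb C^N$ put $\|y\|=\max_{i,k}|y_i-y_k|$. This is a norm on vectors modulo $\mathbf 1$, and row-stochastic matrices do not increase it. "Null" and "almost every" refer to Lebesgue measure. We use two standard facts.

**(F1)** Let $\Sigma$ be a closed shift-invariant set of bi-infinite words over a finite alphabet. Suppose that, under every invariant probability measure, the letters at negative indices almost surely determine the letter at index $0$. Then $\Sigma$ has at most $e^{o(m)}$ blocks of length $m$. Indeed, every such measure has zero entropy, and the variational principle applies [20].

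**(F2)** If a smooth real function satisfies $|h^{(d)}|\ge c>0$ on an interval, with $d\ge1$, then $\{|h|\le\eta\}$ has measure at most $C_d(\eta/c)^{1/d}$ in that interval [21].

### 2.2 Hybrid Systems Preliminaries

We use the framework of [22]. A solution alternates flows and jumps, and several jumps may occur at one instant. The jump map is set-valued, so solutions need not be unique. Throughout, "solution" means any maximal solution.

### 2.3 Graph formulation

The graph has nodes $\mathcal V=\{1,\dots,N\}$, $N\ge2$, and edge set $\mathcal E$, without loops. We write $j\to i$ when $i$ senses the firing of $j$. The graph is assumed strongly connected. It is *bidirectional* if $j\to i$ implies $i\to j$.

The edge $j\to i$ has weight $a_{ij}$, and the weight vector $a$ ranges over $\mathcal P=(0,1)^{\mathcal E}$. In particular, $a_{ij}$ and $a_{ji}$ are separate parameters. A vector $a\in[0,1)^{\mathcal E}$ is *rooted* if some node reaches all others along edges of positive weight.

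## 3 Pulse-coupled oscillator networks

### 3.1 Model

We use the model of [7] with general weights and frequencies. Oscillator $i$ has phase $x_i\in[0,2\pi]$, frequency $w_i>0$ and period $T_i=2\pi/w_i$. During flows, $\dot x_i=w_i$. When $x_j=2\pi$, oscillator $j$ fires:

$$x_j^+=0,\qquad x_i^+\in x_i+a_{ij}Q(x_i)\quad(j\to i),$$

and the other phases are unchanged. Simultaneous firings are processed one at a time, in any order. The PRC is

$$Q(x)=\begin{cases}-x,&x<\pi,\\ \{-\pi,\pi\},&x=\pi,\\ 2\pi-x,&x>\pi.\end{cases}$$

A solution *synchronizes* if all phase differences tend to zero modulo $2\pi$.

### 3.2 Solutions to the hybrid model

A solution is *$K$-regular* if every oscillator fires in every $K$ consecutive jumps. It is *regular* if this holds for some $K$.

A solution *converges* to a periodic solution if, after a time shift, the differences between corresponding firing times tend to zero exponentially. A periodic solution is *stable* if the following holds for every $\rho>0$ and each of its states between jumps. All solutions starting close enough to that state converge to it, and each of their firing times stays within $\rho$ of the unperturbed one.

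**Proposition 1.** *Let $a\in\mathcal P$.*

*(a) Every solution is complete and has infinitely many jumps. Successive firings of $j$ are at least $T_j/2$ apart.*

*(b) Suppose that*

$$\sum_{j:\,j\to i}a_{ij}w_j<w_i\qquad\text{for all }i.\tag{1}$$

*Then all solutions are $K$-regular, for a $K$ that is locally uniform in $a$.*

*(c) For identical frequencies, a solution whose phases at some time lie in an open half circle is regular and converges to the synchronous solution. The synchronous solution is stable.*

The proof is in Appendix A. Part (c) is the version for edge weights of a known result [5,6].

It is convenient to work with the scheduled firing times $\tau_i=t+(2\pi-x_i)/w_i$, which are constant during flows. A *letter* $\sigma=(j,b)$ records the firing node $j$ and, for each $j\to i$, a bit $b_i$. The bit is $0$ for an advance and $1$ for a delay. The jump is $\tau^+=f_\sigma(\tau)$, where

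$$\tau_j^+=\tau_j+T_j,\qquad \tau_i^+=(1-a_{ij})\tau_i+a_{ij}(\tau_j+b_iT_i)\quad(j\to i).\tag{2}$$

The linear part of $f_\sigma$ is a row-stochastic matrix $M_j$. The letter is *admissible* at $\tau$ if

- $0\le\tau_i-\tau_j\le T_i$ for all $i$, and
- for $j\to i$, we have $\tau_i-\tau_j\le T_i/2$ when $b_i=0$, and $\tau_i-\tau_j\ge T_i/2$ when $b_i=1$.

A *formal orbit* of a word $(\sigma_n)$ is a sequence with $\tau(n+1)=f_{\sigma_n}(\tau(n))$. It is an *orbit* if each $\sigma_n$ is admissible at $\tau(n)$. We write $j_n$ for the firing node of $\sigma_n$, and define $K$-regular words as above.

Orbits indexed by $n\ge0$ are exactly the jump sequences of solutions. Admissibility is a closed condition and implies $\|\tau\|\le\max_iT_i$. Hence every sequence of orbits has a subsequence converging, modulo $\mathbf 1$, to an orbit.

## 4 Global Dynamics of PCO networks on General Graphs

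**Definition 1.** A *schedule* is a periodic solution in which every oscillator fires and no two oscillators fire at the same instant.

**Definition 2.** A *locked pattern* is a solution along which a set $S$ of oscillators, possibly empty, never fires, while each connected component of the remaining graph evolves periodically with all its oscillators firing. Different components may have different periods.

The main results are the following.

**Theorem 1.** *Fix a strongly connected graph and natural frequencies. There is a null set $\mathcal N\subset\mathcal P$ such that, for $a\in\mathcal P\setminus\mathcal N$, every solution does one of the following:*

*(a) it converges to the synchronous solution, which requires identical frequencies;*

*(b) it converges to a stable schedule;*

*(c) it leaves some oscillator without firing for arbitrarily long time intervals.*

*For each such $a$ and each $K$, the $K$-regular solutions have finitely many limits, up to time shifts.*

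**Corollary 1.** *In the region (1), outside a relatively closed null set of weights, there are finitely many stable periodic solutions such that every solution converges to one of them.*

For identical frequencies, (1) says that the incoming weights of each node sum to less than one. For nonidentical oscillators, the corollary gives locking with rational ratios of firing rates, however weak the coupling is.

**Theorem 2.** *Consider identical oscillators on a connected bidirectional graph. For almost every $a\in\mathcal P$, the following are equivalent:*

*(i) every solution synchronizes;*

*(ii) the initial conditions from which some solution synchronizes are dense;*

*(iii) the synchronous solution is the only locked pattern.*

*The equivalence also holds for identical oscillators on any strongly connected graph, for almost every $a$ satisfying (1).*

The proofs rest on four lemmas. The first is the usual contraction argument of consensus theory, which is also used in [7].

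**Lemma 1.** *Fix $K$.*

*(a) Every rooted weight vector has a complex neighborhood, and constants $C$ and $\lambda\in(0,1)$, such that on this neighborhood*

$$\|M_{j_m}\cdots M_{j_1}y\|\le C\lambda^m\|y\|$$

*for all $y$ and all $K$-regular words of length $m$.*

*(b) For rooted $a$, each bi-infinite $K$-regular word $\omega$ has a unique formal orbit modulo $\mathbf 1$ with $\sup_n\|\tau(n)\|<\infty$. Its value $\Gamma_\omega(a):=\tau(0)$ depends only on the letters with $n<0$. On the neighborhood in (a), $\Gamma_\omega$ is holomorphic and*

$$\|\Gamma_\omega-\Gamma_{\omega'}\|\le C\lambda^m\quad\text{if }\omega,\omega'\text{ agree for }-m\le n<0.\tag{3}$$

*Moreover, $\Gamma$ and its derivatives in $a$ are jointly continuous in $(\omega,a)$.*

*(c) Let $a\in[0,1)^{\mathcal E}$, and let every node be reachable from a set $Z$ along edges of positive weight. Along a $K$-regular word, let $d(n)$, $n\le n_0$, be real vectors with entries of at most linear growth. Suppose that $d_i(n+1)=(M_{j_n}d(n))_i$ for $i\notin Z$, and that $d_{j_n}(n)=0$ whenever $j_n\in Z$. Then $d_i\equiv0$ for all $i\notin Z$.*

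For identical frequencies, let $\mathcal U$ be the open set of states whose phases lie in an open half circle. Otherwise let $\mathcal U=\emptyset$. Let $\Sigma_K(a)$ be the set of bi-infinite $K$-regular words whose bounded formal orbit at $a$ is an orbit avoiding $\mathcal U$.

This set is shift-invariant. By Lemma 1(b), the relation $\omega\in\Sigma_K(a)$ is closed in $(\omega,a)$. Compactness of the space of words then gives:

$$\text{an open set containing }\Sigma_K(a^0)\text{ contains }\Sigma_K(a)\text{ for all }a\text{ near }a^0.\tag{4}$$

**Lemma 2.** *Let $\omega\in\Sigma_K(a^*)$ for some $a^*\in\mathcal P$, and let $u\ne v$. Then the function $a\mapsto\Gamma_\omega(a)_u-\Gamma_\omega(a)_v$ is not constant on $\mathcal P$.*

Lemmas 1 and 2 are proved in Appendices B and C.

The *switching functions* are the finitely many functions

$$\ell(\tau)=\tau_i-\tau_j-s,\qquad i\ne j,\quad s\in\{0,T_i/2\}.$$

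A state is *critical* if one of them vanishes. At a noncritical state, their signs determine the admissible letter.

**Lemma 3.** *Suppose the entries of $a\in\mathcal P$ are algebraically independent over $\mathbb F=\mathbb Q(T_1,\dots,T_N)$. Then $\Sigma_K(a)$ has at most $e^{o(m)}$ blocks of length $m$.*

**Proof.** We first show that the orbit of a word $\omega\in\Sigma_K(a)$ is critical at only finitely many positive indices. Otherwise, one switching function satisfies $\ell(\tau(n_k))=0$ along a sequence $n_k\to\infty$. The equations

$$\ell\big(f_{\sigma_{n_k-1}}\circ\cdots\circ f_{\sigma_0}(\xi)\big)=0,\qquad k=1,2,\dots,\tag{5}$$

form a linear system for $\xi$ with coefficients in the field $\mathbb F(a)$. It has a real solution, so it has a solution in $\mathbb F(a)^N$. By algebraic independence, this solution is a vector of rational functions of the weights, and (5) holds identically. Thus (5) holds at every $a'\in\mathcal P$ outside the poles, with $\xi=\xi(a')$.

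Pass to a subsequence along which the shifts of $\omega$ by $n_k$ converge to some $\omega'\in\Sigma_K(a)$. By Lemma 1, the argument of $\ell$ in (5), evaluated at $a'$, tends to $\Gamma_{\omega'}(a')$ modulo $\mathbf 1$. Hence $\ell\circ\Gamma_{\omega'}$ vanishes on a dense subset of $\mathcal P$, and therefore on all of $\mathcal P$. This contradicts Lemma 2.

By Poincaré recurrence, $\tau(0)$ is almost surely noncritical under every invariant probability measure on $\Sigma_K(a)$. The past letters determine $\tau(0)$, which then determines $\sigma_0$. Now apply (F1). ∎

**Lemma 4.** *Let $\mathcal N_K$ be the set of $a\in\mathcal P$ for which $\Gamma_\omega(a)$ is critical for some $\omega\in\Sigma_K(a)$. Then $\mathcal N_K$ is closed in $\mathcal P$ and null.*

**Proof.** Closedness follows from compactness of the space of words. Since $\mathbb F$ is countable, almost every $a^0$ satisfies the hypothesis of Lemma 3. It suffices to find a ball around each such $a^0$ that meets $\mathcal N_K$ in a null set, because countably many of these balls cover all such points.

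Let $\omega\in\Sigma_K(a^0)$ and let $\ell$ be a switching function. By Lemma 2, $\ell\circ\Gamma_\omega$ is a nonconstant analytic function on the connected set $\mathcal P$. Some directional derivative of order $d\ge1$ is therefore nonzero at $a^0$. By Lemma 1(b), it stays bounded away from zero for nearby weights and nearby words.

Cover $\Sigma_K(a^0)$ by finitely many of these neighborhoods. Then (4), (F2) and Fubini's theorem give a ball $B$ around $a^0$ and constants $C_1,\alpha>0$ such that

$$\operatorname{meas}\{a\in B:|\ell(\Gamma_\omega(a))|\le\eta\}\le C_1\eta^\alpha.\tag{6}$$

This holds for $0<\eta\le1$, every $\ell$, and every $\omega$ in $\Sigma_B:=\bigcup_{a\in B}\Sigma_K(a)$. We may assume that (3) holds on $B$.

Choose $\delta>0$ with $e^\delta\lambda^\alpha<1$. By Lemma 3, there is $m$ such that $\Sigma_K(a^0)$ has at most $e^{\delta m}$ blocks of length $m$. Using (4), shrink $B$ so that $\Sigma_B$ has no other blocks of that length. Its words then have at most $e^{\delta km}$ distinct restrictions to $-km\le n<0$. Choose one representative word for each restriction.

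If $a\in B\cap\mathcal N_K$, then (3) gives $|\ell(\Gamma_\omega(a))|\le C\lambda^{km}$ for some representative $\omega$ and some $\ell$. By (6), for large $k$,

$$\operatorname{meas}(B\cap\mathcal N_K)\le C_2\,(e^\delta\lambda^\alpha)^{km}.$$

The right side tends to zero. ∎

We can now prove the main results.

**Proof of Theorem 1.** Put $\mathcal N=\bigcup_K\mathcal N_K$, and fix $a\notin\mathcal N$ and $K$. By compactness, there is $\eta>0$ such that all switching functions have absolute value at least $\eta$ along the orbits of $\Sigma_K(a)$.

Choose $m$ with $C\lambda^m<\eta$. By (3), in a word of $\Sigma_K(a)$ each block of length $m$ determines the next letter. The successive blocks of a word thus form a bi-infinite orbit of one map on a finite set. Consequently $\Sigma_K(a)$ consists of finitely many periodic words.

By uniqueness in Lemma 1(b), their orbits are periodic modulo $\mathbf 1$. Because the weights are less than one, a pulse cannot bring a phase to $2\pi$. Simultaneous firings would therefore require a critical state, so these orbits are schedules.

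Suppose a solution differs from one of these orbits by a vector $d$ with $\|d\|<\eta$. It then uses the same letter, and the difference becomes $M_jd$. By induction it uses the same letters forever. The maximum of $d$ does not increase, its minimum does not decrease, and $\|d\|$ decays exponentially. Hence each schedule is stable.

Now take any $K$-regular solution. If it enters $\mathcal U$, Proposition 1(c) gives (a). Otherwise, its forward shifts have a subsequence converging to a bi-infinite orbit whose word lies in $\Sigma_K(a)$. The solution therefore comes within $\eta$ of a schedule, which gives (b).

Finally, if a solution is not regular, some oscillator misses arbitrarily many consecutive jumps. Proposition 1(a) then gives (c). ∎

**Proof of Corollary 1.** Near a point satisfying (1), all solutions are $K$-regular for one $K$. There $\mathcal N$ coincides with the closed set $\mathcal N_K$, and Theorem 1 applies. ∎

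**Proof of Theorem 2.** Clearly (i) implies (ii). It also implies (iii): a synchronizing solution is regular, and a periodic solution that synchronizes is synchronous.

Suppose that (i) fails. We will construct a nonsynchronous locked pattern, together with an open set of initial conditions from which no solution synchronizes.

*Exceptional weights.* Discard every $a$ whose restriction to a strongly connected induced subgraph, including the whole graph, lies in the null set of Theorem 1 for that subgraph.

For $\emptyset\ne S\subsetneq\mathcal V$, let $\mathcal Q_{S,K}$ be the set of weights admitting a solution in which $S$ never fires and every other node fires in every $K$ consecutive jumps. It is closed in $\mathcal P$. Let $e_S$ be the indicator vector of the edges $j\to i$ with $i\in S$. The set

$$\mathcal Q_{S,K}\setminus\big(\mathcal Q_{S,K}+(0,\infty)e_S\big)\tag{7}$$

is Borel and meets each line parallel to $e_S$ at most once. It is therefore null. Discard these countably many sets as well. There are two cases.

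*i) Every oscillator fires in every solution.* All solutions are then regular, since arbitrarily long silences would give, in the limit, a solution with a node that never fires. By Theorem 1, a nonsynchronizing solution converges to a stable schedule. This schedule provides both the pattern and the open set. Under (1) only this case occurs, which proves the last assertion of the theorem.

*ii) Some solution has a node that never fires.* Choose a maximal set $S$ whose nodes are all silent along some solution. By maximality and the same limit argument, the other nodes fire with bounded gaps along that solution. Thus $a\in\mathcal Q_{S,K}$ for some $K$. Since $a$ avoids (7), there is $s_0>0$ with $a'=a-s_0e_S\in\mathcal Q_{S,K}$.

Take a corresponding solution at $a'$. Each component of the graph with $S$ removed evolves autonomously and has the same internal weights as at $a$. It is strongly connected because the graph is bidirectional. By Theorem 1 it converges to a stable periodic solution; this is trivial for a single node. Align these periodic solutions in time with the given solution, and extend them to all $t\in\mathbb R$.

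For $i\in S$, let $\Pi_i^a(s,t)$ be the product of the factors $1-a_{ij}$ over the pulses that these periodic solutions send to $i$ during $(s,t]$. With $w$ the common frequency, put

$$h_i^a(t)=w\int_{-\infty}^t\Pi_i^a(s,t)\,ds.$$

When finite, this is the phase obtained by treating every pulse as a delay.

Along the given solution, $x_i\le\pi$ and every pulse to $i$ is a delay, since otherwise $i$ would fire. By Dirichlet's approximation theorem, there are times $t_k\to\infty$ whose distances to integer multiples of all the component periods tend to zero. Shift the solution by $t_k$. Its pulse times converge to those of the periodic solutions, so Fatou's lemma gives $h_i^{a'}\le\pi$ between pulses. The bound extends to pulse times by right continuity.

In particular, $i$ receives a pulse in every interval longer than $\pi/w$. For $s\in[t-3\pi/w,\,t-2\pi/w]$, the number of pulses in $(s,t]$ is thus positive, and it is uniformly bounded. On this range $\Pi_i^{a'}-\Pi_i^a$ is bounded below by a positive constant, and elsewhere it is nonnegative. Hence, for some $\eta>0$,

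$$h_i^a(t)\le\pi-\eta\qquad(i\in S,\ t\in\mathbb R).$$

The periodic components, together with $x_i=h_i^a$ for $i\in S$, form a locked pattern at $a$.

Choose the time origin between jumps, and perturb the initial state slightly. By stability, the autonomous components fire within a prescribed small $\rho$ of their unperturbed times. Keep the pulses at negative times unchanged. The perturbed products are then at most $\Pi_i^a(s+\rho,t-\rho)$ whenever $t-s\ge2\rho$. Until some node of $S$ reaches phase $\pi$, we therefore have

$$x_i(t)\le h_i^a(t-\rho)+2w\rho+|x_i(0)-h_i^a(0)|\qquad(i\in S).$$

For sufficiently small perturbations, the right side is at most $\pi-\eta/2$. So no node of $S$ ever fires, and none of these solutions synchronizes. ∎

**Remark 1.** For identical oscillators, global synchronization fails exactly when some orbit avoids $\mathcal U$. This is a closed condition on $a$. Hence global synchronization at a common weight $l\in(0,1)$ persists for all nearby weights. The common-weight line is itself null when $|\mathcal E|\ge2$, and Theorems 1 and 2 make no assertion on it.

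## 5 Examples

*Testing a pattern.* A candidate periodic word is tested by solving the linear equations (2) and checking admissibility. Consider a bidirectional cycle with $N\ge4$, common period $T$ and common weight $l$. Let the nodes fire in cyclic order, each advancing its successor and delaying its predecessor. The spacing $\delta$ between firings satisfies

$$N\delta=T-\frac{l\delta}{1-l}+l\delta.$$

The word is admissible exactly when $\delta/(1-l)\le T/2$, that is, when

$$l\le\frac{N-\sqrt{N^2-4(N-2)}}{2}.$$

This is the critical coupling of [7]. Theorem 2 shows that, for almost all weights, locked patterns account for every failure of global synchronization on any connected bidirectional graph.

*Silence cannot be omitted.* Consider identical oscillators on a star with three leaves; a similar example for another PRC appears in [10]. Let the weights into the center be at least $l>2/3$, and let the leaves fire at equal spacings. If the center starts at phase zero, its phase never exceeds $2\pi/(3l)<\pi$, so it never fires. Alternative (c) of Theorem 1 therefore occurs on an open set of weights.

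*The exceptional set can be nonempty.* Let $N=2$, with $T_1/T_2$ irrational. Identify the endpoints of $[-T_1,T_2]$, and fix a choice of $Q(\pi)$. Then (2) acts on $\tau_2-\tau_1$ as a strictly increasing circle map of degree one with two jumps.

Its rotation number is the fraction of firings made by node 1. By the continuity theorem for strictly increasing circle maps [23], this number depends continuously on $a$. As $a\to0$ it tends to the irrational number $T_2/(T_1+T_2)$, whereas Corollary 1 makes it rational for almost all small $a$. It is therefore nonconstant near zero, and takes irrational values at some small positive weights. At these weights there are regular solutions that are not asymptotically periodic.

## 6 Conclusions

For the optimal PRC on a strongly connected graph, and for almost all edge weights, every solution with bounded firing intervals ends in synchrony or in a stable collision-free schedule. For identical oscillators on a bidirectional graph, again for almost all weights, every failure of global synchronization is witnessed by a locked pattern and by an open set of initial conditions.

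The proofs give no bound on the periods or the number of the schedules. They also do not describe the asymptotics of all solutions with unbounded silences. These questions remain open, as does the extension to equal or symmetric weights, where the proof of Lemma 2 does not apply.

## Appendix

### A Proof of Proposition 1

(a) At every state the system can flow or jump, jumps preserve $[0,2\pi]^N$, and flows have bounded duration. After a reset, a phase increases only by flowing until it reaches $\pi$. For node $j$ this takes at least $T_j/2$.

(b) Suppose $i$ does not fire during a time interval of length $L$. It receives at most $1+2L/T_j$ pulses from $j$, and each lowers its phase by at most $a_{ij}\pi$. Hence

$$w_iL-\sum_{j:\,j\to i}a_{ij}(\pi+w_jL)\le2\pi.$$

Under (1) this bounds $L$, locally uniformly in $a$. By (a), the number of jumps in the interval is bounded too.

(c) Choose real lifts $\varphi_i$ of the phases with $\|\varphi\|<\pi$, and let them evolve without resets. When $j$ fires, $Q(x_i)=\varphi_j-\varphi_i$, so $\varphi^+=M_j\varphi$. Thus $\max_i\varphi_i-wt$ does not increase and $\min_i\varphi_i-wt$ does not decrease.

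Each lift gains more than $2\pi$ in time $3\pi/w$, so the solution is regular. By Lemma 1(a), $\varphi-wt\mathbf 1$ converges exponentially to a multiple of $\mathbf 1$, and its entries remain within their initial range. Firings occur when the lifts reach successive multiples of $2\pi$. Convergence and stability follow. ∎

### B Proof of Lemma 1

Let $P$ be the product of the matrices along a $K$-regular word of length $NK$. Each factor has a positive diagonal, and each node fires in every block of $K$ letters. Hence $P_{iz}>0$ whenever $i$ is reachable from $z$ along edges of positive weight. There are only finitely many such products.

(a) If $z$ is a root, column $z$ of every $P$ is bounded below by some $\eta\in(0,1)$. Then $P=\eta\mathbf 1e_z^T+(1-\eta)P'$ with $P'$ row-stochastic, so $\|Py\|\le(1-\eta)\|y\|$. The identity $P\mathbf 1=\mathbf 1$ also holds for complex weights. By continuity, strict contraction persists on a complex neighborhood. Iterating gives (a).

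(b) Modulo $\mathbf 1$, define

$$\Gamma_\omega=\lim_{m\to\infty}f_{\sigma_{-1}}\circ\cdots\circ f_{\sigma_{-m}}(0).\tag{8}$$

The terms are polynomials in $a$. By (a), successive terms differ by $O(\lambda^m)$, uniformly in $\omega$ and on the neighborhood. This gives holomorphy and, after enlarging $C$, the bound (3). Cauchy's estimates give joint continuity of the derivatives. Applying (8) to the shifts of $\omega$ produces a bounded formal orbit, and (a) gives uniqueness.

(c) Replace the coordinates of $d$ in $Z$ by zero, and set all weights into $Z$ to zero. The resulting sequence $\tilde d$ satisfies the homogeneous recursion in every coordinate. Every node is still reachable from $Z$, so each row of each $P$ has mass at least some $\eta>0$ in the columns of $Z$. Thus

$$\max_i|\tilde d_i(n)|\le(1-\eta)^k\max_i|\tilde d_i(n-kNK)|,$$

and the right side tends to zero as $k\to\infty$. ∎

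### C Proof of Lemma 2

Suppose that $\Gamma_\omega(a)_u-\Gamma_\omega(a)_v=D$ on $\mathcal P$. By continuity this holds for every rooted $a$. We keep $\omega$ fixed and study its bounded formal orbit as $a$ varies, normalized by $\tau_v(0)=0$. "Early" will mean "at all sufficiently negative indices", with a cutoff independent of the weights.

*Step 1: a series for each node.* For $n\le0$, let $m_i(n)$ be the number of firings of $i$ among the letters $n,\dots,-1$. Put $\theta_i(n)=\tau_i(n)+T_im_i(n)$. By (2), $\theta_i$ changes only when $i$ receives a pulse. If $j=j_n$ and $j\to i$, then

$$\theta_i(n+1)=(1-a_{ij})\theta_i(n)+a_{ij}\big(\theta_j(n)+c_{ij}(n)\big),\tag{9}$$

where

$$c_{ij}(n)=T_i\big(b_i(n)+m_i(n)\big)-T_jm_j(n)$$

does not depend on $a$. Both $\theta$ and $c$ grow at most linearly. We call $\theta_j(n)+c_{ij}(n)$ an *input* of $i$.

Suppose node $z$ has an incoming edge of positive weight. List its inputs along such edges before index $n$, latest first, as $s_1,s_2,\dots$. By (9), $\theta_z(n)$ is a convex combination of them. If all these edges have weight $1-\varepsilon$, then

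$$\theta_z(n)=s_1+\sum_{k\ge1}(s_{k+1}-s_k)\varepsilon^k.$$

Uniqueness of power series gives the following observation.

> $(*)$ Suppose that neither $\theta_z(n)$ nor the inputs of $z$ before $n$ change when the positive weights into $z$ vary. Then all these inputs equal $\theta_z(n)$, and $\theta_z$ has that same value at all earlier indices.

*Step 2: excursions.* An *excursion* is a directed walk of positive length with both endpoints in $\{u,v\}$ and no interior node in $\{u,v\}$. We claim that each $c_{ij}$ along an excursion is constant at early indices. We also claim that the sum of these constants along the walk is

- $D$ for an excursion from $v$ to $u$,
- $-D$ for an excursion from $u$ to $v$,
- $0$ for a closed excursion.

The numbers $c_{ij}$ do not depend on the normalization, so by symmetry we may assume that the excursion starts at $v$. Define a subgraph $H$ and a *tail* $y_0\to\cdots\to y_p=u$ as follows.

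- If the excursion ends at $u$, the tail is its last edge and $H$ is the rest of the walk.
- If it ends at $v$, then $H$ is the whole walk and the tail is a shortest path from $H$ to $u$.

In both cases the tail meets $H$ only at $y_0$, and every node of $H$ reaches $y_0$ within $H$.

Let the weights on $H$ and on the tail vary freely in $(0,1)$. Attach all remaining nodes by a forest directed away from $H$ and the tail, with weights $1/2$. Give all other edges weight zero. These weight vectors are rooted at $v$, so $\theta_u(0)=D$ for all of them.

Call a node *fixed* if its values of $\theta$ at its early firings do not depend on the free weights.

We first move backward along the tail. For $1\le k\le p$, the nodes of $H\cup\{y_1,\dots,y_{k-1}\}$ include $v$ and are influenced only by each other. By (8), their values of $\theta$ do not depend on the weight into $y_k$. Apply $(*)$ to $u$ at index $0$. Its inputs all equal $D$, so $y_{p-1}$ is fixed. Applying $(*)$ successively at early firings of $y_{p-1},\dots,y_1$ shows that $y_0$ is fixed.

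Next we move through $H$. For a closed excursion, put $Z=\{y_0\}$; here $H$ is strongly connected. Otherwise put $Z=\{y_0,v\}$; here $v$ has no incoming edge of positive weight, so $\theta_v\equiv0$. In both cases $Z$ consists of fixed nodes, and every node is reachable from $Z$.

Let $z\in H$ be a fixed node with an incoming edge in $H$. Vary only the weights into $z$, and apply Lemma 1(c), with the set $Z\cup\{z\}$, to the difference of the two sequences $\theta$. It follows that the early inputs of $z$ do not change. By $(*)$, these inputs and $\theta_z$ equal one constant $\kappa_z$ at early indices. This constant is independent of the free weights, because $z$ is fixed.

For each edge $j\to z$ of $H$ we thus have $\theta_j(n)=\kappa_z-c_{zj}(n)$ at early firings of $j$. So $j$ is fixed too.

Starting at $y_0$, this argument reaches every node of $H$. Hence, at early indices, each $\theta_i$ on the excursion is a constant $\kappa_i$, and $c_{ij}=\kappa_i-\kappa_j$ on its edges. If the excursion ends at $u$, then $\kappa_v=0$ and $\kappa_u=D$. The sums telescope, and the claim follows.

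*Step 3: the whole graph.* Every edge lies on a closed walk through $v$. Such a walk splits into excursions, with equally many from $v$ to $u$ as from $u$ to $v$. By Step 2, every $c_{ij}$ is constant at early indices, and these constants sum to zero along every closed walk through $v$.

We may therefore define $\chi_i$ as their sum along any walk from $v$ to $i$. Then $c_{ij}=\chi_i-\chi_j$ on every edge at early indices.

Return to the weights $a^*$. By (9), $\theta(n)-\chi$ satisfies the homogeneous recursion at early indices. It grows at most linearly, so Lemma 1(a) forces $\|\theta(n)-\chi\|=0$ there. Consequently every early pulse $j\to i$ satisfies

$$\tau_j+b_iT_i-\tau_i=\theta_j+c_{ij}-\theta_i=0.$$

At $a^*$ the formal orbit is an actual orbit, so the receiver has phase $2\pi$ or $0$. In the first case it fires at that instant. In the second it has already fired at that instant, because a pulse of weight less than one cannot send a positive phase to zero.

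By strong connectivity, all oscillators fire together at every sufficiently early firing instant. Between two such instants each runs freely from $0$ to $2\pi$. The frequencies are therefore identical and the orbit meets $\mathcal U$. This contradicts $\omega\in\Sigma_K(a^*)$. ∎

## References

[1] C. S. Peskin. *Mathematical Aspects of Heart Physiology.* Courant Institute, 1975.

[2] R. E. Mirollo and S. H. Strogatz. Synchronization of pulse-coupled biological oscillators. *SIAM J. Appl. Math.* 50, 1990.

[3] Y.-W. Hong and A. Scaglione. A scalable synchronization protocol for large scale sensor networks and its applications. *IEEE J. Sel. Areas Commun.* 23, 2005.

[4] Y. Wang and F. J. Doyle III. Optimal phase response functions for fast pulse-coupled synchronization in wireless sensor networks. *IEEE Trans. Signal Process.* 60, 2012.

[5] F. Núñez, Y. Wang and F. J. Doyle III. Synchronization of pulse-coupled oscillators on (strongly) connected graphs. *IEEE Trans. Automat. Control* 60:1710–1715, 2015.

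[6] A. V. Proskurnikov and M. Cao. Synchronization of pulse-coupled oscillators and clocks under minimal connectivity assumptions. arXiv:1510.02338.

[7] F. Núñez, Y. Wang and F. J. Doyle III. Global synchronization of pulse-coupled oscillators interacting on cycle graphs. *Automatica* 52:202–209, 2015. arXiv:1403.2116.

[8] A. Mauroy and R. Sepulchre. Clustering behaviors in networks of integrate-and-fire oscillators. *Chaos* 18, 2008.

[9] H. Gao and Y. Wang. On the global synchronization of pulse-coupled oscillators interacting on chain and directed tree graphs. *Automatica*, 2019. arXiv:1903.01651.

[10] H. Lyu. Global synchronization of pulse-coupled oscillators on trees. arXiv:1604.08381.

[11] M. U. Javed, J. I. Poveda and X. Chen. Scalable resetting algorithms for synchronization of pulse-coupled oscillators over rooted directed graphs. arXiv:2006.11856.

[12] B. Cessac. A discrete time neural network model with spiking neurons. *J. Math. Biol.* 56, 2008.

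[13] S. Jahnke, R.-M. Memmesheimer and M. Timme. Stable irregular dynamics in complex neural networks. *Phys. Rev. Lett.* 100, 2008.

[14] E. Catsigeras and P. Guiraud. Integrate and fire neural networks, piecewise contractive maps and limit cycles. arXiv:1011.1525.

[15] A. Nogueira, B. Pires and R. A. Rosales. Topological dynamics of piecewise λ-affine maps. arXiv:1605.03470.

[16] J. P. Gaivão and A. Nogueira. Dynamics of piecewise increasing contractions. arXiv:2007.08014.

[17] J. P. Gaivão and B. Pires. Multi-dimensional piecewise contractions are asymptotically periodic. arXiv:2405.08444.

[18] S. Jain and C. Liverani. Piecewise contractions. arXiv:2404.02371.

[19] B. Kruglikov and M. Rypdal. A piece-wise affine contracting map with positive entropy. *Discrete Contin. Dyn. Syst.* 16, 2006.

[20] P. Walters. *An Introduction to Ergodic Theory.* Springer, 1982.

[21] A. Carbery, M. Christ and J. Wright. Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* 12, 1999.

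[22] R. Goebel, R. G. Sanfelice and A. R. Teel. Hybrid dynamical systems. *IEEE Control Syst. Mag.* 29, 2009.

[23] F. Rhodes and C. L. Thompson. Topologies and rotation numbers for families of monotone functions on the circle. *J. London Math. Soc.* 43, 1991.
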